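\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,theorem}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\operatorname{\mathbb{E}}}
\newcommand{\PP}{\operatorname{\mathbb{P}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bI}{{\boldsymbol{I}}}
\newcommand{\bK}{{\boldsymbol{K}}}
\newcommand{\bQ}{{\boldsymbol{Q}}}
\newcommand{\bR}{{\boldsymbol{R}}}
\newcommand{\bV}{{\boldsymbol{V}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bpsi}{{\boldsymbol{\psi}}}
\newcommand{\bSigma}{{\boldsymbol{\Sigma}}}
\newcommand{\bzero}{{\boldsymbol{0}}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\htheta}{\widehat{\theta}}
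\newcommand{\hkappa}{\widehat{\kappa}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hbpsi}{\widehat{\bpsi}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\vare}{\varepsilon}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\stoch}{\stackrel{\PP}{\longrightarrow}}
\newcommand{\distr}{\stackrel{\mathcal D}{\longrightarrow}}
\newcommand{\as}{\stackrel{\mathrm{a.s.}}{\longrightarrow}}
\newcommand{\proofend}{\hfill\mbox{$\Box$}}

\numberwithin{equation}{section}
\theorembodyfont{\em}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Pro}[Lem]{Proposition}
\theorembodyfont{\rm}
\newtheorem{Rem}[Lem]{Remark}

\begin{document}

\begin{center}
{\bfseries\Large
An elementary proof of the limit theorems for\\[2mm]
maximum likelihood estimators in a jump-type Heston model}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

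\renewcommand{\thefootnote}{}
\footnote{\textit{Mathematics Subject Classifications\/}: 60H10, 60F05, 60G44, 62F12.}
\footnote{\textit{Key words and phrases\/}: jump-type Heston model, maximum likelihood
estimator, Feller condition, running maximum, optional stopping.}

\begin{abstract}
We give a short proof of the theorems of Barczy, Ben Alaya, Kebaier and Pap on the
maximum likelihood estimator of the drift of a continuously observed jump-type Heston
model. It covers the normal limit under the strict Feller condition and the mixed normal
limit on its boundary, with deterministic and with random scalings. The limits are
obtained from It\^o's formula, the strong law for martingales and optional stopping.
No ergodic theorem is needed, and no transition law, stationary law or moment bound for
the volatility. The proof also yields strong consistency on the boundary.
\end{abstract}

\section{Introduction}

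In Cox--Ingersoll--Ross (CIR) and Heston models, the maximum likelihood estimator (MLE)
of the drift is governed by the time integrals of the volatility and of its reciprocal.
These integrals are usually studied through the distribution of the volatility. In this
paper we read off their behaviour from the stochastic differential equation (SDE) itself.

The MLE for a continuously observed CIR process was investigated by Overbeck \cite{Ove}
and by Ben Alaya and Kebaier \cite{BenKeb1,BenKeb2}, who worked with explicit Laplace
transforms of the two integrals. Barczy and Pap \cite{BarPap} treated Heston models
without jumps. Barczy, Ben Alaya, Kebaier and Pap \cite{BBKP} then considered the model
\begin{equation}\label{SDE}
 \begin{cases}
  \dd Y_t=\kappa(\theta-Y_t)\,\dd t+\sigma\sqrt{Y_t}\,\dd W_t,\\
  \dd S_t=\mu S_t\,\dd t
   +S_t\sqrt{Y_t}\bigl(\varrho\,\dd W_t+\sqrt{1-\varrho^2}\,\dd B_t\bigr)
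   +S_{t-}\,\dd L_t,
 \end{cases}
 \qquad t\in[0,\infty).
\end{equation}
Here $W$, $B$ and $L$ are independent, $W$ and $B$ are standard Wiener processes, and
$L$ is a L\'evy process without Gaussian part whose jumps exceed $-1$. The constants
$\sigma$, $\varrho$ and the law of $L$ are known, and $\bpsi=(\theta,\kappa,\mu)$ is
estimated from $(Y_t,S_t)_{t\in[0,T]}$. The main result of \cite{BBKP} (Theorems 4.1, 5.1
and 5.3 there) distinguishes two cases. If $\theta\kappa>\sigma^2/2$, the MLE is strongly
consistent and asymptotically normal. If $\theta\kappa=\sigma^2/2$, the estimator of $\mu$
converges at rate $T$, and the limit is a normal mixture involving a Brownian first
passage time.

The boundary case is the difficult one. Its proof in \cite{BBKP} takes the joint limit law
of $\int_0^T\sqrt{Y_u}\,\dd W_u$ and $\int_0^T\dd u/Y_u$ from
\cite[proof of Theorem 7]{BenKeb2}, and adds the integrals with respect to $B$ by
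conditioning on $Y$. The simplest earlier derivation of this joint law that we know, and
the work closest to ours, is due to Alfonsi, Kebaier and Rey
\cite[proof of Theorem 2.2]{AKR}, in the more general setting of Wishart processes.
They identify the limit by an exponential martingale, and we borrow this idea from them.
Their argument relies on four further inputs: convergence to a stationary law together
with the ergodic theorem, a theorem of Mayerhofer ensuring that the exponential is a true
martingale, an exponential moment estimate, and moment bounds uniform in time.

Our aim is to prove the whole result of \cite{BBKP} without any of these inputs. The main
observation is that, for a pathwise reason,
\[
 \max_{t\in[0,T]}(\kappa t+\log Y_t)=\kappa T+o(T)\qquad\text{almost surely.}
\]
This estimate is used three times. It gives the limit of the harmonic mean of $Y$ in both
cases, which replaces the ergodic theorem. On the boundary it gives
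$T^{-1}\log Y_T\to0$ in probability, which replaces convergence to a stationary law.
Finally, once the Gaussian directions are given imaginary coefficients, it shows that the
exponential local martingale stays below a constant on $[0,T]$ with probability tending
to one. We stop it at that constant, and no question of integrability arises. The algebra
is shortened too: after a rotation of $(W,B)$ the likelihood splits into two regressions,
and three scalar identities serve for all the theorems.

The individual devices are classical. Time averages are commonly estimated by the strong
law for martingales in stochastic population models, see, e.g., \cite[Section 4]{ZDT}.
Stopping an exponential is a standard way to prove martingale central limit theorems, cf.\
\cite[Chapter VIII]{JSh}. On the boundary, $Y$ is distributed as the squared modulus of a
planar Ornstein--Uhlenbeck process, and the link between $\int_0^T\dd u/Y_u$ and a first
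passage time is familiar from the literature on Spitzer's winding theorem, see Durrett
\cite{Dur}, Bertoin and Werner \cite{BerWer} and Vakeroudis \cite{Vak}.

Section \ref{Prel} contains the pathwise estimate, and Section \ref{sec_MLE} the identities
for the error of the MLE. In Section \ref{sec_cons} we prove strong consistency, including
the boundary case, for which \cite{BBKP} gives weak consistency. Section \ref{sec_asymp}
contains the two limit theorems. For completeness, the likelihood is derived in Appendix
\ref{App_LR}, and the general martingale facts we use are proved in Appendix \ref{App_mart}.

\section{Preliminaries}\label{Prel}

Throughout the paper we assume
\[
 \theta,\kappa,\sigma\in(0,\infty),\quad \theta\kappa\geq\frac{\sigma^2}{2},\quad
 \mu\in\RR,\quad \varrho\in(-1,1),\quad (Y_0,S_0)=(y_0,s_0)\in(0,\infty)^2 .
\]
Then the first equation in \eqref{SDE} has a pathwise unique strong solution, which is
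continuous and never vanishes \cite[Chapter IV, Example 8.2]{IkeWat}. The second one is
solved by a stochastic exponential, which is positive since $\Delta L>-1$
\cite[Theorem I.4.61]{JSh}. Unless stated otherwise, limits are taken as $T\to\infty$. Put
\[
 r:=\sqrt{1-\varrho^2},\qquad g:=\frac{\sigma^2}{2\kappa}>0,\qquad q:=\theta-g\geq0,
\]
so the boundary case is $q=0$. The processes $U:=\varrho W+rB$ and $V:=rW-\varrho B$ are
independent standard Wiener processes, and $W=\varrho U+rV$. Let
\[
 I_t:=\int_0^tY_u\,\dd u,\qquad J_t:=\int_0^t\frac{\dd u}{Y_u},\qquad
 N^W_t:=\int_0^t\sqrt{Y_u}\,\dd W_u,\qquad M^W_t:=\int_0^t\frac{\dd W_u}{\sqrt{Y_u}},
\]
and use the same notation with $B$, $U$ or $V$ in place of $W$. Each $N$ has quadratic
variation $I$ and each $M$ has quadratic variation $J$. The covariation of an $N$ and an
$M$ at time $t$ is $t$ times the correlation of their Wiener processes. By the strong law
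(Theorem \ref{SLLN}), for every choice of the superscript, almost surely
\begin{equation}\label{small}
 \max_{t\leq T}|N_t|=o(T+I_T),\qquad \max_{t\leq T}|M_t|=o(T+J_T).
\end{equation}
The SDE \eqref{SDE} and It\^o's formula give
\begin{gather}
 Y_t=y_0+\kappa(\theta t-I_t)+\sigma N^W_t,\label{Y}\\
 \kappa t+\log(Y_t/y_0)=\kappa qJ_t+\sigma M^W_t.\label{logY}
\end{gather}
We write $q_T:=T/J_T$ for the harmonic mean of $Y$ on $[0,T]$.

\begin{Lem}\label{path}
We have
\[
 \frac{I_T}{T}\as\theta,\qquad
 \frac1T\max_{t\leq T}\bigl(\kappa t+\log(Y_t/y_0)\bigr)\as\kappa,\qquad
 q_T\as q .
\]
\end{Lem}

\noindent{\bf Proof.}
Fix a path for which \eqref{small}--\eqref{logY} hold. Since $Y_T>0$, \eqref{Y} gives
$\kappa I_T\leq y_0+\kappa\theta T+o(T+I_T)$. Hence $I_T=O(T)$ and
$\max_{t\leq T}|N^W_t|=o(T)$. Let $s$ be the last time in $[0,T]$ with
$Y_s\leq\theta\vee y_0$. The drift of $Y$ is negative on $(s,T]$, so
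\[
 0<Y_T\leq(\theta\vee y_0)+\sigma(N^W_T-N^W_s)=o(T).
\]
Dividing \eqref{Y} by $T$, we get the first limit.

As $Y_T=o(T)$, the maximum in the statement is at most $\kappa T+O(\log T)$. For
$\vare\in(0,1)$, the average of $Y$ over $[(1-\vare)T,T]$ tends to $\theta$ by the first
limit. For large $T$ this interval therefore contains a point $t$ with $Y_t\geq\theta/2$,
and the maximum is at least $\kappa(1-\vare)T+\log(\theta/(2y_0))$. This proves the second
limit.

By \eqref{logY} and \eqref{small}, the same maximum equals $\kappa qJ_T+o(T+J_T)$, because
$qJ$ is nondecreasing. Thus
\[
 1-\frac{1+q}{1+q_T}=\frac{T-qJ_T}{T+J_T}\to0,
\]
which is the third limit.
\proofend

\section{Existence and uniqueness of MLE}\label{sec_MLE}

Let $X_t:=\int_0^t\dd S_u/S_{u-}-L_t$, $\tY:=Y-\varrho\sigma X$ and
$b:=\theta\kappa-\varrho\sigma\mu$. By \eqref{SDE},
\begin{equation}\label{regr}
 \dd X_t=\mu\,\dd t+\sqrt{Y_t}\,\dd U_t,\qquad
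 \dd\tY_t=(b-\kappa Y_t)\,\dd t+\sigma r\sqrt{Y_t}\,\dd V_t .
\end{equation}
These are two regressions driven by independent Wiener processes. Up to a term free of
$\bpsi$, the log-likelihood of $(Y_t,S_t)_{t\in[0,T]}$ is (see Appendix \ref{App_LR})
\begin{equation}\label{loglik}
 \ell_T(\bpsi)=\mu\int_0^T\frac{\dd X_u}{Y_u}-\frac{\mu^2}{2}J_T
 +\frac{1}{\sigma^2r^2}\biggl(\int_0^T\frac{b-\kappa Y_u}{Y_u}\,\dd\tY_u
 -\int_0^T\frac{(b-\kappa Y_u)^2}{2Y_u}\,\dd u\biggr).
\end{equation}
As in \cite{BBKP}, the MLE $\hbpsi_T=(\htheta_T,\hkappa_T,\hmu_T)$ is the maximizer of this
expression over $\RR^3$. As a function of $(\theta\kappa,\kappa,\mu)$, it is quadratic with
Hessian $-\bG_T$, where the symmetric matrix $\bG_T$ is given by
\begin{equation}\label{G}
 \bx^\top\bG_T\bx=\int_0^T
 \biggl(\frac{(x_1-x_2Y_u-\varrho\sigma x_3)^2}{\sigma^2r^2}+x_3^2\biggr)
 \frac{\dd u}{Y_u},\qquad\bx\in\RR^3 .
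\end{equation}
This is the matrix $\bG_T$ of \cite{BBKP}.

\begin{Pro}\label{Pro_MLE}
Almost surely, for all $T>0$, the expression \eqref{loglik} has a unique maximizer
$(\hb_T,\hkappa_T,\hmu_T)$ in the variables $(b,\kappa,\mu)\in\RR^3$, and
\begin{equation}\label{err}
 \hmu_T-\mu=\frac{M^U_T}{J_T},\qquad
 \hkappa_T-\kappa=\sigma r\,\frac{M^V_T/J_T-N^V_T/T}{I_T/T-q_T}.
\end{equation}
If $\hkappa_T\ne0$, then the MLE exists uniquely,
$\htheta_T=(\hb_T+\varrho\sigma\hmu_T)/\hkappa_T$, and
\begin{equation}\label{errtheta}
 \hkappa_T(\htheta_T-\theta)=\sigma\frac{M^W_T}{J_T}-(\theta-q_T)(\hkappa_T-\kappa).
\end{equation}
\end{Pro}

\noindent{\bf Proof.}
Having positive quadratic variation, $Y$ is not constant on $[0,T]$. Hence the form
\eqref{G} is positive definite, $I_TJ_T>T^2$, and there is a unique maximizer. By
\eqref{regr}, the partial derivatives vanish exactly when
\begin{align*}
 J_T(\hmu_T-\mu)&=M^U_T,\\
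 J_T(\hb_T-b)-T(\hkappa_T-\kappa)&=\sigma rM^V_T,\\
 T(\hb_T-b)-I_T(\hkappa_T-\kappa)&=\sigma rN^V_T .
\end{align*}
Eliminating $\hb_T-b$ gives \eqref{err}. The map $\bpsi\mapsto(b,\kappa,\mu)$ is a
bijection of $\{\kappa\ne0\}$, which gives the formula for $\htheta_T$. The first two
equations and $W=\varrho U+rV$ yield
$\htheta_T\hkappa_T-\theta\kappa=q_T(\hkappa_T-\kappa)+\sigma M^W_T/J_T$. Subtracting
$\theta(\hkappa_T-\kappa)$, we obtain \eqref{errtheta}.
\proofend

\medskip
On $\{\hkappa_T=0\}$ we set $\htheta_T:=0$. This convention has no effect on the results
below, since almost surely $\hkappa_T>0$ for all large $T$, as we show next.

\section{Consistency of MLE}\label{sec_cons}

\begin{Thm}\label{Thm_cons}
If $\theta\kappa\geq\sigma^2/2$, then $\hbpsi_T\as\bpsi$.
\end{Thm}

\noindent{\bf Proof.}
By Lemma \ref{path}, almost surely $I_T=O(T)$, $T=O(J_T)$ and $I_T/T-q_T\to g>0$. So
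\eqref{small} gives $N_T/T\as0$ and $M_T/J_T\as0$ for every superscript. Now \eqref{err}
shows $\hmu_T\as\mu$ and $\hkappa_T\as\kappa>0$, and then \eqref{errtheta} shows
$\htheta_T\as\theta$.
\proofend

\section{Asymptotic behaviour of MLE}\label{sec_asymp}

\begin{Thm}\label{Thm_normal}
If $\theta\kappa>\sigma^2/2$, then $T^{1/2}(\hbpsi_T-\bpsi)\distr\cN_3(\bzero,\bV)$, where
\[
 \bV=\frac{1}{2\kappa^3}
 \begin{bmatrix}
  \sigma^2(2\theta\kappa-\varrho^2\sigma^2)&-2(1-\varrho^2)\sigma^2\kappa^2
   &\varrho\sigma\kappa(2\theta\kappa-\sigma^2)\\
  -2(1-\varrho^2)\sigma^2\kappa^2&4\kappa^4(1-\varrho^2)&0\\
  \varrho\sigma\kappa(2\theta\kappa-\sigma^2)&0&\kappa^2(2\theta\kappa-\sigma^2)
 \end{bmatrix}.
\]
Moreover, let $\bR_T$ and $\bQ_T$ be any random $3\times3$ matrices such that
\[
 \bR_T^\top\bR_T=\bG_T,\qquad T^{-1/2}\bR_T\stoch\bC,\qquad
 \bQ_T\stoch\bQ:=\begin{bmatrix}\kappa&\theta&0\\0&1&0\\0&0&1\end{bmatrix}
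\]
for some $\bC\in\RR^{3\times3}$. Then
$\bR_T\bQ_T(\hbpsi_T-\bpsi)\distr\cN_3(\bzero,\bI_3)$, with $\bI_3$ the identity matrix.
\end{Thm}

\begin{Rem}
One may take for $\bR_T$ the upper triangular Cholesky factor of $\bG_T$, and obtain
$\bQ_T$ from $\bQ$ by replacing $\theta$ with $I_T/T$ and $\kappa$ with
$\sigma^2/(2(I_T/T-q_T))$. This is the choice made in \cite[Remark 5.2]{BBKP}. It is
admissible by Lemma \ref{path}.
\end{Rem}

\noindent{\bf Proof of Theorem \ref{Thm_normal}.}
Here $q>0$. By Lemma \ref{path}, the local martingale $\bK:=(qM^V-N^V,\,M^U,\,M^V)$
satisfies
\[
 \frac{\langle\bK\rangle_T}{T}
 =\frac1T\begin{bmatrix}q^2J_T-2qT+I_T&0&qJ_T-T\\0&J_T&0\\qJ_T-T&0&J_T\end{bmatrix}
 \as\operatorname{diag}\Bigl(g,\frac1q,\frac1q\Bigr).
\]
Theorem \ref{CLT} gives $T^{-1/2}\bK_T\distr(\sqrt g\,Z_1,\,Z_2/\sqrt q,\,Z_3/\sqrt q)$ with
independent standard normal $Z_1,Z_2,Z_3$. Write $1/J_T=q_T/T$ in \eqref{err} and
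\eqref{errtheta}. By Slutsky's lemma, $T^{1/2}(\hbpsi_T-\bpsi)\distr\bxi$, where
\[
 \xi_1=\frac{\sigma}{\kappa}\bigl(\sqrt q\,(\varrho Z_2+rZ_3)-r\sqrt g\,Z_1\bigr),\qquad
 \xi_2=\frac{\sigma r}{\sqrt g}\,Z_1,\qquad \xi_3=\sqrt q\,Z_2 .
\]
The variances are $\sigma^2(\theta-\varrho^2g)/\kappa^2$, $2\kappa r^2$ and $q$, while
$\EE(\xi_1\xi_2)=-\sigma^2r^2/\kappa$, $\EE(\xi_1\xi_3)=\varrho\sigma q/\kappa$ and
$\EE(\xi_2\xi_3)=0$. These are the entries of $\bV$.

With the random scaling the limit is $\bC\bQ\bxi$. By \eqref{G} and Lemma \ref{path},
\[
 \|\bC\bx\|^2=\lim_{T\to\infty}\frac{\bx^\top\bG_T\bx}{T}
 =\frac{gx_2^2}{\sigma^2r^2}+\frac{x_3^2}{q}
  +\frac{(x_1-qx_2-\varrho\sigma x_3)^2}{\sigma^2r^2q},\qquad\bx\in\RR^3 .
\]
For $\bx=\bQ\bxi$ we have
$x_1-qx_2-\varrho\sigma x_3=\kappa\xi_1+g\xi_2-\varrho\sigma\xi_3=\sigma r\sqrt q\,Z_3$, so
the right-hand side is $Z_1^2+Z_2^2+Z_3^2$. The linear map
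$(Z_1,Z_2,Z_3)\mapsto\bC\bQ\bxi$ is therefore orthogonal, and $\bC\bQ\bxi$ is standard
normal.
\proofend

\begin{Thm}\label{Thm_boundary}
Let $\theta\kappa=\sigma^2/2$. Let $\cT$ be the first time at which a standard Wiener
process hits $1$, and let $Z_1,Z_2$ be standard normal, with $\cT,Z_1,Z_2$ independent. Then
\begin{equation}\label{lim1}
 \begin{bmatrix}
  T^{1/2}(\htheta_T-\theta)\\ T^{1/2}(\hkappa_T-\kappa)\\ T(\hmu_T-\mu)
 \end{bmatrix}
 \distr
 \begin{bmatrix}
  -\frac{\sigma^2\sqrt{1-\varrho^2}}{\sqrt{2\kappa^3}}\,Z_1\\[1mm]
  \sqrt{2(1-\varrho^2)\kappa}\,Z_1\\[1mm]
  \frac{\varrho\sigma}{\kappa\cT}+\frac{\sigma\sqrt{1-\varrho^2}}{\kappa\sqrt{\cT}}\,Z_2
 \end{bmatrix},
\end{equation}
and, with a random scaling,
\begin{equation}\label{lim2}
 \begin{bmatrix}
  \frac{\sigma T^2}{2\sqrt{1-\varrho^2}\,I_T^{3/2}}\,(\htheta_T-\theta)\\[3mm]
  \frac{I_T^{1/2}}{\sigma\sqrt{1-\varrho^2}}\,(\hkappa_T-\kappa)\\[3mm]
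  \frac{\sigma T^2}{2I_T}\,(\hmu_T-\mu)
 \end{bmatrix}
 \distr
 \begin{bmatrix}
  -Z_1\\ Z_1\\ \frac{\varrho}{\cT}+\frac{\sqrt{1-\varrho^2}}{\sqrt{\cT}}\,Z_2
 \end{bmatrix}.
\end{equation}
\end{Thm}

\noindent{\bf Proof.}
Put $c:=\kappa/\sigma$. Since $q=0$, Lemma \ref{path} and \eqref{logY} give
\begin{equation}\label{max}
 \frac1T\max_{t\leq T}M^W_t\as c .
\end{equation}
We shall deduce from this that
\begin{gather}
 \frac{M^W_T}{T}\stoch c,\label{end}\\
 \Bigl(\frac{N^V_T}{\sqrt T},\,\frac{M^B_T}{T},\,\frac{J_T}{T^2}\Bigr)
 \distr\bigl(-\sqrt\theta\,Z_1,\;c\sqrt{\cT}\,Z_2,\;c^2\cT\bigr).\label{joint}
\end{gather}

First we check that these two limits imply the theorem. As $0<\cT<\infty$ almost surely,
they show that $TM_T/J_T$ is bounded in probability for the superscripts $W$ and $B$, hence
also for $V$. By \eqref{err}, \eqref{errtheta}, Lemma \ref{path} and Theorem \ref{Thm_cons},
\begin{gather*}
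 T^{1/2}(\hkappa_T-\kappa)=-\frac{\sigma r}{\theta}\,\frac{N^V_T}{\sqrt T}+o_{\PP}(1),
 \qquad
 T^{1/2}(\htheta_T-\theta)=-\frac{\theta}{\kappa}\,T^{1/2}(\hkappa_T-\kappa)+o_{\PP}(1),\\
 T(\hmu_T-\mu)=\frac{\varrho M^W_T/T+rM^B_T/T}{J_T/T^2}.
\end{gather*}
Since $\theta=\sigma^2/(2\kappa)$, this gives \eqref{lim1}. The ratios of the scalings in
\eqref{lim2} to those in \eqref{lim1} tend almost surely to $\sigma/(2r\theta^{3/2})$,
$\sqrt\theta/(\sigma r)$ and $\sigma/(2\theta)=\kappa/\sigma$, respectively, so
\eqref{lim2} follows by Slutsky's lemma.

Next we prove \eqref{end}, by a gambler's ruin argument. Fix $\vare\in(0,c)$, and let
$\tau_\pm$ be the first time at which $M^W$ hits $(c\pm\vare)T$. The process
$D_t:=c+\vare-M^W_{t\wedge\tau_+}/T$ is a nonnegative local martingale, hence a
supermartingale, and $D_{\tau_-}=2\vare$ when $\tau_-<\infty$. By optional stopping,
$\EE(D_T;\,\tau_-\leq T)\leq2\vare$. By \eqref{max}, the event $\{\tau_-\leq T<\tau_+\}$
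has probability tending to one, and on it $D_T\geq c-M^W_T/T$. Markov's inequality yields
\[
 \limsup_{T\to\infty}\PP\bigl(c-M^W_T/T>\eta\bigr)\leq\frac{2\vare}{\eta},\qquad\eta>0 .
\]
Letting $\vare\downarrow0$ gives the lower bound in \eqref{end}. The upper bound is
contained in \eqref{max}.

Finally we prove \eqref{joint}. Fix $u,v\in\RR$ and $w\geq0$, put $\lambda:=\sqrt{v^2+2w}$,
and for a given $T$ consider the complex local martingale
\[
 H_t:=\frac{\lambda M^W_t+\ii vM^B_t}{T}+\frac{\ii uN^V_t}{\sqrt T},\qquad
 \langle H,H\rangle_t=\frac{2wJ_t}{T^2}-\frac{u^2I_t}{T}
  +\frac{2\ii u(\lambda r-\ii v\varrho)\,t}{T^{3/2}},
\]
the bracket being complex bilinear. By It\^o's formula,
$\cE^{(T)}_t:=\exp\{H_t-\frac12\langle H,H\rangle_t\}$ is a continuous local martingale.
For $t\in[0,T]$ it factors as
\[
 \cE^{(T)}_t
 =\exp\Bigl\{\frac{\lambda M^W_t}{T}+\frac{u^2I_t}{2T}+O(T^{-1/2})\Bigr\}\,
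  \exp\Bigl\{\frac{\ii uN^V_t}{\sqrt T}+\frac{\ii vM^B_t}{T}-\frac{wJ_t}{T^2}\Bigr\},
\]
where the $O$-term is deterministic and uniform in $t$. The second factor has modulus at
most one. Let $\alpha:=\lambda c+\theta u^2/2$. By \eqref{max} and $I_T/T\as\theta$, the
maximal modulus of the first factor on $[0,T]$ is almost surely at most $\ee^\alpha+o(1)$.
By \eqref{end}, its value at $t=T$ tends to $\ee^\alpha$ in probability. Thus Lemma
\ref{stop} applies with $C=\ee^\alpha+1$, and
\[
 \EE\exp\Bigl\{\frac{\ii uN^V_T}{\sqrt T}+\frac{\ii vM^B_T}{T}-\frac{wJ_T}{T^2}\Bigr\}
 \to\exp\Bigl\{-\frac{\theta u^2}{2}-c\sqrt{v^2+2w}\Bigr\}.
\]
Recall that $\EE\ee^{-z\cT}=\ee^{-\sqrt{2z}}$ for $z\geq0$
\cite[Proposition II.3.7]{RevYor}. Hence the limit equals
$\ee^{-\theta u^2/2}\,\EE\ee^{-(v^2/2+w)c^2\cT}$, which is the same Fourier--Laplace
transform of the right-hand side of \eqref{joint}. Setting two of $u,v,w$ equal to zero
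shows that each coordinate converges in law, so the vectors in \eqref{joint} are tight
along every sequence $T_n\to\infty$. Since the transform determines a law on
$\RR^2\times[0,\infty)$, we obtain \eqref{joint}.
\proofend

\bigskip
\appendix
\noindent{\bf\Large Appendix}

\section{Likelihood-ratio process}\label{App_LR}

We verify \eqref{loglik}, which is a rearrangement of the formula in
\cite[Lemma 3.1]{BBKP}. The jumps $\Delta L=\Delta S/S_-$ are observed, and they determine
$L$ through the L\'evy--It\^o decomposition, because the law of $L$ is known and has no
Gaussian part. Moreover,
\[
 S_t=s_0\,\ee^{X_t-I_t/2+L_t}\prod_{u\leq t}(1+\Delta L_u)\ee^{-\Delta L_u}.
\]
Thus $(Y,S)$ and $(Y,X,L)$ determine each other on $[0,T]$, through maps which do not
involve $\bpsi$. The process $L$ is independent of $(Y,X)$ and its law does not involve
$\bpsi$ either. So the likelihood ratio is that of $(Y,X)$.

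Let $\bpsi$ and $\bpsi_0$ satisfy the assumptions of Section \ref{Prel}, and let $\tau_n$ be
the exit time of $Y$ from $(1/n,n)$. Up to $\tau_n$, the equation for $(Y,X)$ has Lipschitz
coefficients, and the integrands in
\[
 \int_0^t\frac{\mu-\mu_0}{\sqrt{Y_u}}\,\dd U_u
 +\int_0^t\frac{(b-b_0)-(\kappa-\kappa_0)Y_u}{\sigma r\sqrt{Y_u}}\,\dd V_u
\]
are bounded. Under $\bpsi_0$, the stochastic exponential of this local martingale is
$\exp\{\ell_t(\bpsi)-\ell_t(\bpsi_0)\}$, by \eqref{regr}. Girsanov's theorem and uniqueness
for the stopped equation give, for every event $A$ determined by $(Y_t,X_t)_{t\in[0,T]}$,
\[
 \PP_{\bpsi}\bigl(A\cap\{\tau_n>T\}\bigr)
 =\EE_{\bpsi_0}\bigl(\ee^{\ell_T(\bpsi)-\ell_T(\bpsi_0)};\,A\cap\{\tau_n>T\}\bigr).
\]
Under both parameters $\tau_n\uparrow\infty$ almost surely. Letting $n\to\infty$ proves the
claim.

\section{Limit theorems for continuous local martingales}\label{App_mart}

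The following facts are standard and do not involve the model.

\begin{Thm}\label{SLLN}
If $K$ is a real continuous local martingale with $K_0=0$, then almost surely
$\max_{t\leq T}|K_t|=o(T+\langle K\rangle_T)$.
\end{Thm}

\noindent{\bf Proof.}
On an enlarged probability space, $K_t=\beta_{\langle K\rangle_t}$ for a standard Wiener
process $\beta$ \cite[Theorem V.1.7]{RevYor}. Almost surely $\beta_s/s\to0$ as
$s\to\infty$, so for each $\vare>0$ there is a finite random $C_\vare$ with
$|\beta_s|\leq C_\vare+\vare s$ for all $s\geq0$. Hence
$\max_{t\leq T}|K_t|\leq C_\vare+\vare\langle K\rangle_T$.
\proofend

\begin{Lem}\label{stop}
For each $T>0$, let $(\cE^{(T)}_t)_{t\in[0,T]}$ be a complex continuous local martingale
starting from $1$, and let $F_T$ be a random variable with $|F_T|\leq1$. Suppose that, for
some constants $C>1$ and $\alpha\in\RR$,
\[
 \PP\Bigl(\max_{t\leq T}|\cE^{(T)}_t|<C\Bigr)\to1
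 \qquad\text{and}\qquad \cE^{(T)}_T-\ee^\alpha F_T\stoch0 .
\]
Then $\EE F_T\to\ee^{-\alpha}$.
\end{Lem}

\noindent{\bf Proof.}
Stop $\cE^{(T)}$ when its modulus reaches $C$. This gives a bounded martingale, whose value
at $T$ has mean $1$ and equals $\cE^{(T)}_T$ with probability tending to one. The difference
between this value and $\ee^\alpha F_T$ is bounded by $C+\ee^\alpha$ and tends to $0$ in
probability, hence in mean.
\proofend

\begin{Thm}\label{CLT}
If $\bK$ is an $\RR^d$-valued continuous local martingale with $\bK_0=\bzero$ and
$T^{-1}\langle\bK\rangle_T\stoch\bSigma\in\RR^{d\times d}$, then
$T^{-1/2}\bK_T\distr\cN_d(\bzero,\bSigma)$.
\end{Thm}

\noindent{\bf Proof.}
For $\bx\in\RR^d$, the local martingale
$\exp\{\ii\bx^\top\bK_t/\sqrt T+\bx^\top\langle\bK\rangle_t\bx/(2T)\}$ has nondecreasing
modulus. Apply Lemma \ref{stop} to it, with $F_T=\exp\{\ii\bx^\top\bK_T/\sqrt T\}$,
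$\alpha=\bx^\top\bSigma\bx/2$ and $C=\ee^\alpha+1$.
\proofend

\end{document}
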